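\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Convergence in Formation Games of Reliable Networks: Counterexamples, and a Short Proof for Restricted Playing Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main dynamic theorem of Meirom, Mannor and Orda states that their formation game of reliable networks converges quickly, in every playing order, to a network that costs asymptotically at most $3/2$ times the optimum. We show that the convergence claim is false, and give a short proof of a corrected version. Assume that two of the first three players to join are major. Alternatively, assume that minor players' link prices are below an explicit threshold and that the game opens with sufficiently many minor arrivals. Then the network is final once the last player has joined, and the cost ratio tends to one as the fraction of major players vanishes. We do not settle the $3/2$ bound for other orders.
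\end{abstract}

\section{Introduction}

Network formation games describe how a topology such as the Internet's may arise from the decisions of selfish operators. In the model of Fabrikant et al.~\cite{Fab}, a player pays for its links and for its distances to the other players. Corbo and Parkes~\cite{CP} studied a version in which a link needs the consent of both ends. Meirom, Mannor and Orda introduced major and minor players~\cite{MMO14}, and later required two disjoint paths between players~\cite{MMO15}. Their two studies are combined in~\cite{MMO16}.

The central result of~\cite{MMO15}, which accounts for the ``double star'' motif, is its Theorem~15. It concerns symmetric reliability requirements and makes three claims. (A)~In every playing order, the game converges to the optimal stable network or to a double-star configuration. (B)~In large networks with relatively few major players, the resulting social cost is at most $3/2+o(1)$ times the optimum. (C)~Convergence takes $O(N)$ turns if each of the $N$ players acts once in $O(N)$ turns, and the convergence time has an exponential tail under a random order. The argument given there, the only one we know of, tracks five classes of players with the help of two distance tables.

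This theorem cannot be proved at full strength, because (A) and (C) are false. Our contributions are the following.
\begin{itemize}
\item We prove all three claims under either of two conditions on the opening of the game, the second of which also bounds the link price (Theorem~\ref{thm:main}). Under that price bound, a random order qualifies with probability tending to one in the large network limit. The conclusions are sharper than the original ones: a single turn per player suffices, and $3/2$ is replaced by $1$. The proof uses one cost identity and one invariant.
\item We show that a condition on the order is unavoidable. For all admissible prices, at least two major players and sufficiently many minor players, the game can cycle although everyone plays once per round (Theorem~\ref{thm:cycle}). For suitable prices, a four-player game converges under no fair order, and hence almost surely not under a random one (Proposition~\ref{prop:four}).
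\end{itemize}
We neither prove nor refute (B) for limits reached from other openings.

Our cost identity adapts to two paths the familiar lower bound of~\cite{Fab}, which charges each non-adjacent pair a distance of two. The observation that a player can dictate its links by first disconnecting is taken from~\cite{MMO14,MMO15}. Kawald and Lenzner~\cite{KL} found best response cycles in several games with identical players and no reliability requirement, including the bilateral game. Our proofs rely on no result of these papers.

Section~II recalls the model. Section~III develops the identity and bounds the cost of a double star. Section~IV treats the dynamics, and Section~V concludes.

\section{Model}

We use the game of~\cite{MMO15} with symmetric reliability requirements ($\tau=1$ there) and no monetary transfers. The sets of \emph{major} and \emph{minor} players are $T_A$ and $T_B$, and $N=|T_A|+|T_B|\ge3$. A major player $i$ has weight $w_i=A$ and link price $c_i=c_A$. A minor player has $w_i=1$ and $c_i=c_B$. Two distinct paths with the same ends are \emph{disjoint} if they share no inner node.

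\begin{defn}
The cost of player $i$ is
\[
C(i)=c_i\deg(i)+\sum_{j\ne i}w_j\,\frac{d(i,j)+\delta d'(i,j)}{1+\delta},
\]
where $d\le d'$ are the lengths of two disjoint paths from $i$ to $j$, chosen to minimize $d+\delta d'$. If no such pair exists, $d$ is the ordinary distance and $d'=\mathcal Q$. If no path exists, $d=d'=\mathcal Q$. The social cost is $\mathcal S=\sum_iC(i)$, and its minimum over all networks is $\mathcal S_{optimal}$.
\end{defn}

The convention $\mathcal Q\to\infty$ of~\cite{MMO15} is read as follows: $\mathcal Q$ is finite, but so large that a missing path outweighs all other terms. The \emph{admissible} parameters are
\[
0<\delta\le1,\qquad 1<c_A\le c_B,\qquad c_A<A/2,
\]
which is the price range used in the proof in~\cite{MMO15}. They are fixed throughout, also in the \emph{large network limit} $N\to\infty$, $|T_A|/N\to0$. We rescale prices by setting $p_i=(1+\delta)c_i$, with values $p_A$ and $p_B$, and put $\gamma=p_A-1$. Then
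\begin{equation}
\gamma>\delta,\qquad p_A\le p_B,\qquad p_A<A.\label{eq:par}
\end{equation}

\section{Static Analysis}

\subsection{Detours}

The best possible path lengths are $(1,2)$ for adjacent players and $(2,2)$ for non-adjacent ones. We keep track only of the excess over these values.

\begin{defn}
The \emph{detour} between $i$ and $j$ is
\[
e(i,j)=d(i,j)+\delta d'(i,j)-(2+2\delta)+\mathbf 1[ij\text{ is a link}].
\]
The total detour of $i$ is $R(i)=\sum_{j\ne i}w_je(i,j)$.
\end{defn}

If $i$ and $j$ are joined by two disjoint paths of length at most two, then $e(i,j)=0$. Otherwise $e(i,j)\ge\delta$. Disjoint paths of lengths at most two and at most three give $e(i,j)\le\delta$. Adding a link never increases a detour, since its own ends can replace $(d,d')$ by $(1,d)$ and so save at least one.

Let $X$ be the set of neighbors of $i$. By definition,
\begin{align}
C(i)&=2\sum_{j\ne i}w_j+\frac{F(i)}{1+\delta},\quad\text{where}\notag\\
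F(i)&=\sum_{j\in X}(p_i-w_j)+R(i).\label{eq:F}
\end{align}
Player $i$ therefore minimizes $F(i)$. We call the sum over $X$ its \emph{link term}.

\begin{lem}\label{lem:basic}
a) A new link to a minor player does not lower the cost of $j$ unless it lowers $R(j)$ by more than $\delta$.

b) A new link between major players lowers the costs of both.

c) Suppose that a minor player has at least two neighbors, of which at most two are major and exactly $b$ are minor. Then its link term is at least $2(p_B-A)+\gamma b$.
\end{lem}
\begin{IEEEproof}
In a), the link term grows by $p_j-1>\delta$. In b), it changes by $p_A-A<0$, and no detour grows. For c), select two neighbors that include all the major ones. Each contributes $p_B-A$, plus $A-1\ge\gamma$ if it is minor. Every other neighbor contributes $p_B-1\ge\gamma$.
\end{IEEEproof}

\subsection{Double stars}

\begin{defn}
A network of at least three players is a \emph{double star} if two players, its \emph{centers}, are adjacent to all others, the major players form a clique, and there are no further links. The minor players other than the centers are its \emph{leaves}.
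\end{defn}

With two major centers, this is the network called the optimal stable state in~\cite[Fig.~3]{MMO15}. Otherwise it is a degenerate case of~\cite[Fig.~2]{MMO15}, with all the leaves in one star. All detours in a double star vanish, which gives its cost at once.

\begin{prop}\label{prop:cost}
A double star on all $N$ players satisfies
\[
\frac{\mathcal S}{\mathcal S_{optimal}}\le1+\frac{4c_B+(A+c_B)|T_A|}{N-1}.
\]
\end{prop}
\begin{IEEEproof}
In every network, $F(i)\ge-A|T_A|$. In a double star, $R(i)=0$ and the degrees sum to at most $4N+|T_A|^2$. Hence, by~\eqref{eq:F},
\[
\mathcal S-\mathcal S_{optimal}\le c_B(4N+|T_A|^2)+AN|T_A|.
\]
Divide by $\mathcal S_{optimal}\ge N(N-1)$.
\end{IEEEproof}

\section{Dynamic Analysis}

\subsection{Setup \& Definitions}

The game starts with no players. One player is active in each turn, a player joins at its first turn, and costs refer to the players present. An order is \emph{fair} if everyone plays infinitely often, and we consider only such orders. In a \emph{random order}, the active players are drawn independently and uniformly. The game \emph{converges} if the network is constant from some turn on.

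\begin{defn}[Dynamic Rules \#1 and \#2a of~\cite{MMO15}]
A \emph{plan} of the active player $r$ is a finite sequence of moves. Each move removes a link of $r$, or adds a link $rj$ that strictly lowers the current cost of $j$. The cost of $r$ may rise along the way.
\end{defn}

As in the proof in~\cite{MMO15}, the active player acts optimally. It carries out a plan of least final cost, with ties broken arbitrarily, and does nothing if no plan lowers its cost.

We use three consequences of the size of $\mathcal Q$. First, a player accepts any link that gives it a first path, or a second disjoint path, to someone. Thus, if the network $G$ is such that $G-r$ is connected, $r$ can drop its links and attach to any two players. Second, an active player that can secure two disjoint paths to everyone does so, and then all degrees are at least two. Third, the first three players form a triangle, which lasts until a fourth joins.

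\subsection{Convergence}

Our corrected version of~\cite[Theorem~15]{MMO15} restricts only the beginning of the playing order. Let
\[
M=\lfloor 2(A-1)/\delta\rfloor+4,
\]
a constant independent of $N$.

\begin{thm}\label{thm:main}
Assume one of the following:
\begin{enumerate}
\item[(i)] at least two of the first three players to join are major;
\item[(ii)] $c_B\le A/(1+\delta)$, the first $M$ turns belong to distinct players, and turns $4,\dots,M$ belong to minor players.
\end{enumerate}
Then, however the order continues:

A) From the third arrival on, every turn ends in a double star. The network does not change after the last arrival. Under (i), both centers are major.

B) In the large network limit, the final network satisfies $\mathcal S/\mathcal S_{optimal}\to1$.

C) If everyone plays at least once in every $L$ consecutive turns, the game converges by turn $L$. If the first $t_0$ turns establish (i) or (ii) and the order is random thereafter, the probability of not having converged by turn $t\ge t_0$ is at most $Ne^{-(t-t_0)/N}$.

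Moreover, if $c_B\le A/(1+\delta)$, a random order satisfies (ii) with probability at least $1-M(|T_A|+M)/N$.
\end{thm}

The price bound in (ii) reads $p_B\le A$, and it holds automatically when $c_A=c_B$. The proof has two steps: the opening builds a double star, and no later turn destroys it.

\begin{lem}\label{lem:early}
Let $r$ be active, and let $G-r$ be a double star that has either no major player or a single one, which is a center. Then $r$ ends its turn with exactly two neighbors. Both are adjacent to all other players, and they include the major player of $G-r$, if there is one.
\end{lem}
\begin{IEEEproof}
Among sets of at least two neighbors, the link term is least exactly on the pairs that contain the major player, or on all pairs if there is none. The two centers form such a pair and give $R(r)=0$. So $r$ ends with such a pair and with $R(r)=0$. When $r$ has degree two, $R(r)=0$ forces both its neighbors to be adjacent to all other players.
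\end{IEEEproof}

Call a double star with $m$ leaves \emph{settled} if both centers are major, or if $p_B\le A$ and $\delta(m-1)>2(A-1)$. The point is that ignoring a center costs at least $\delta$ per leaf, which is more than it can save.

\begin{lem}\label{lem:settled}
In a settled double star, no player present changes its links, and the turn of a newcomer ends in a settled double star.
\end{lem}
\begin{IEEEproof}
Let $h,h'$ be the centers, and let $\Lambda=2A-w_h-w_{h'}$, which is $A-1$ times the number of minor centers. Let $r$ be active and let $X$ be its final set of neighbors. No member of a triangle alters it, so if $r$ is not a center we may assume that $G-r$ is a double star. Let $n\ge m-1$ count the leaves other than $r$. Then
\begin{equation}
\delta n>\Lambda,\label{eq:gap}
\end{equation}
unless both centers are major and $n=0$.

\emph{1. $r$ is minor and not a center.} Choosing $X=\{h,h'\}$ gives $F(r)=2(p_B-A)+\Lambda$.

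Suppose that, during its plan, $r$ is linked to a center, say $h$, and to another player $x$. Every non-neighbor $j$ of $r$ then has $R(j)=e(j,r)\le\delta$. Indeed, if $h'\in\{x,j\}$, then $h$ and $x$ are common neighbors of $r$ and $j$. Otherwise, use the paths $(r,h,j)$ and $(r,x,h',j)$. By Lemma~\ref{lem:basic}a, $j$ refuses a link. Likewise, while $r$ has two major neighbors, every other major player has total detour zero and refuses. Since $r$ starts with at most two links, $X$ neither strictly contains $\{h,h'\}$ nor contains three major players.

If $X$ omits a center, each of the $n$ leaves lies in $X$ or has a detour of at least $\delta$ to $r$. Lemma~\ref{lem:basic}c then gives
\[
F(r)\ge2(p_B-A)+\delta n,
\]
so~\eqref{eq:gap} forces $X=\{h,h'\}$. In the exceptional case, $G-r$ is a clique of major players and all pairs are equally good. A player already present keeps its pair, and the pair chosen by a newcomer serves as the centers.

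\emph{2. $r$ is major and not a center.} By Lemma~\ref{lem:basic}b, $r$ can link to the centers and then to all other major players. Let $F_0$ be the contribution of all other major players to its link term. This choice gives $R(r)=0$ and, as $p_A<A$, also $F(r)\le F_0+\Lambda$. Any other set containing all minor centers omits a major player or includes a leaf, and so has a larger link term. A set that omits a minor center gives $F(r)\ge F_0+\delta n$, since each leaf costs $\gamma$ as a neighbor or at least $\delta$ as a detour. By~\eqref{eq:gap}, this is worse as well.

\emph{3. $r$ is a center.} Here $R(r)=0$ and $p_r\le A$, and $r$ already has every possible link. It must keep the leaves, which have degree two. Dropping a major player does not lower its link term. Dropping the other center, if that is minor, saves $p_r-1\le\Lambda$ but creates a detour of at least $\delta$ to each leaf. By~\eqref{eq:gap}, no set of removals helps.

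Finally, the number of leaves never decreases, so the double star remains settled.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A) Under (i), the initial triangle is a double star with two major centers. If only (ii) holds, it is a double star whose major player, if any, may be taken as a center. By Lemma~\ref{lem:early}, this remains true through turn $M$. There are then $M-2$ leaves, and $\delta(M-3)>2(A-1)$. In both cases we reach a settled double star, and Lemma~\ref{lem:settled} applies to all later turns. Its proof also shows that two major centers are preserved.

B) This is Proposition~\ref{prop:cost}.

C) By A), it suffices that everyone has played once. A given player misses $t-t_0$ random turns with probability $(1-1/N)^{t-t_0}\le e^{-(t-t_0)/N}$. Now sum over the players.

Lastly, each of the first $M$ random turns selects a major player or a repeated player with probability at most $(|T_A|+M)/N$.
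\end{IEEEproof}

\subsection{Non-convergence}

We now show that condition (i) is sharp: in a large game with at least two major players, every other initial triangle can lead to a cycle.

Say that a network has \emph{type $W$} if it consists of a double star with major centers $k,k'$ and a distinguished leaf $v$, together with one more minor player $u$ that is linked only to $k$ and $v$. In the language of~\cite{MMO15}, $v$ is a star center and $u$ is the sole member of its star. The induction there takes the link between $k$ and the star center to be permanent. In fact $k$ removes it, after which $u$ and $v$ exchange roles.

\begin{thm}\label{thm:cycle}
Let the parameters be admissible, with $|T_A|\ge2$, $|T_B|\ge3$ and $\delta(|T_B|-2)>2(p_B-A)$. Suppose that three players have joined, at most one of them major. However ties are broken, the order can be continued so that everyone joins within $N$ further turns, a fixed permutation of the players then repeats forever, and the network changes four times in each repetition.
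\end{thm}
\begin{IEEEproof}
\emph{Step 1: other players preserve type $W$.} Suppose that $G-r$ has type $W$, and that $r$ is major or has at most two links. We claim that a minor $r$ ends with neighbors $\{k,k'\}$, and that a major $r$ ends with exactly the other major players. Both choices are attainable. Both give $R(r)=\delta$, since the only detour is to $u$, along $(r,k,u)$ and $(r,k',v,u)$. Similarly, each major player has total detour at most $\delta$ within $G-r$.

Let $r$ be minor. While it has two major neighbors, any other major player $j$ has $e(j,r)=0$, hence $R(j)\le\delta$, and refuses a link. So Lemma~\ref{lem:basic}c applies, and a choice with a minor neighbor gives $F(r)\ge2(p_B-A)+\gamma$. A pair of major players other than $\{k,k'\}$ leaves detours to both $u$ and $v$. Both options are worse than the value $2(p_B-A)+\delta$ of $\{k,k'\}$.

Let $r$ be major. The stated choice is the unique minimizer of its link term. A minor neighbor adds $\gamma>\delta$ to that term, and without a minor neighbor the detour to $u$ remains. This proves the claim.

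\emph{Step 2: type $W$ is reached.} If the triangle contains a major player $k$, let a second major player $k'$ join. By Lemma~\ref{lem:early}, it links to $k$ and to one minor player. Call that player $v$ and the other one $u$. The network has type $W$.

If all three players are minor, we use Lemma~\ref{lem:early} three times. A major player $k$ joins and links to two of them. The third, $x$, plays and ends linked to $k$ and to one of those two. Call that one $v$ and the other $u$. A major player $k'$ then joins and links to $k$ and $v$. Now $G-x$ has type $W$, and we let $x$ play again and apply Step~1.

In either case, let the remaining players join. By Step~1 the network has type $W$. It has $n=|T_B|-2\ge1$ leaves besides $v$, which we call \emph{ordinary}.

\emph{Step 3: $k$ drops $v$.} Player $k$ is adjacent to everyone, and $R(k)=0$. It must keep $u$ and the ordinary leaves, and dropping a major player raises its link term. Dropping $v$ saves $\gamma$ and forces $e(k,u)\ge\delta$. If only $v$ is dropped, then $R(k)=\delta$. Indeed, $k$ reaches $v$ through both $u$ and $k'$, it reaches $u$ directly and along $(k,k',v,u)$, and the players other than $u,v$ still form a double star. Since $\gamma>\delta$, the unique best outcome for $k$ is to drop $v$ alone. Players $u$ and $v$ now have only the links of the path $(k,u,v,k')$.

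\emph{Step 4: $u$ obtains a link to $k'$.} Player $u$ can drop its links and then link to $k$, $k'$ and $v$, in that order. Each accepts, because it gains a first or a second path to $u$. This gives $R(u)=0$ and
\[
F(u)=(p_B-1)+2(p_B-A).
\]
Any best choice contains $v$, which would otherwise have degree one.

No plan gives $u$ three major neighbors. To see this, suppose that $u$ has two, and let $j$ be another major player. The only detour of $j$ that can be nonzero is to $v$. If $uv$ is absent, then $v$ is linked to $k'$ alone, and the link $ju$ does not change this detour. If $uv$ is present, take a major neighbor $y\ne k'$ of $u$. The path $(j,y,u,v)$ is disjoint from $(j,k',v)$, or from $(k',v)$ if $j=k'$, so $e(j,v)\le\delta$. In both cases $j$ refuses, by Lemma~\ref{lem:basic}a.

A strict superset of $\{k,k',v\}$ thus adds only minor players, and is worse. If $k$ or $k'$ is omitted, each ordinary leaf costs at least $\delta$, as a neighbor or as a detour, so
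\[
F(u)\ge(p_B-1)+\min\{0,2(p_B-A)\}+\delta n.
\]
This is worse too, since $\delta n>\max\{0,2(p_B-A)\}$. Hence $u$ ends with neighbors $\{k,k',v\}$.

\emph{Step 5: the cycle closes.} The network again has type $W$, with $(k,u)$ and $(k',v)$ interchanged. By Steps~3 and~4, turns of $k'$ and $v$ restore the network obtained in Step~2. By Step~1, the remaining players then change nothing. The required permutation is $k,u,k',v$, followed by everyone else.
\end{IEEEproof}

In particular, let the first four turns go to new players of types major, minor, minor and major. The construction then has every player act exactly once in each successive block of $N$ turns. This contradicts claim (A) and the $O(N)$ bound in claim (C), even for $|T_B|\gg|T_A|\gg1$. Claim (C) for random orders is stated in~\cite{MMO15} with no restriction on the numbers of players, and in that form it fails as well.

\begin{prop}\label{prop:four}
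Let $|T_A|=1$ and $|T_B|=3$, with admissible parameters such that $p_A>1+2\delta$ and $p_B<A+2\delta$. For example, take $c_A=c_B=2$ and $A=5$. Then the game converges under no fair order.
\end{prop}
\begin{IEEEproof}
Once all have joined, every turn ends with all degrees at least two. The network is thus a four-cycle with two, one or no chords. Let $k$ be the major player. It suffices to find an improving plan in each case.

With two chords, a minor player drops another minor player and lowers $F$ by $p_B-1$. With one chord that avoids $k$, the minor player opposite $k$ reattaches to $k$ and to one end of the chord, and gains $A-1$. With one chord at $k$, player $k$ removes it and gains $p_A-1-2\delta>0$. With no chord, the player opposite $k$ disconnects and then links to $k$ and to its two former neighbors, in that order. Each accepts, as it gains a first or a second path. The active player loses two detours of $\delta$, and so gains $A+2\delta-p_B>0$.
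\end{IEEEproof}

\section{Conclusions}

Splitting a player's cost into a link term and nonnegative detours reduces the analysis of a double star to a few comparisons. For the openings and prices of Theorem~\ref{thm:main}, this gives convergence after one turn per player, at a cost that is optimal in the large network limit. The same comparisons show that convergence in every playing order, as claimed in~\cite{MMO15}, does not hold.

Two questions remain open. Does every limit reached from the other openings obey the $3/2$ bound? And in a large network with $c_B>A/(1+\delta)$, when does a random order converge?

\end{document}
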